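\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}

\renewcommand{\P}[1]{\mathbb{P}\left[#1\right]}
\newcommand{\EV}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\I}[1]{\mathbb{I}\left[#1\right]}
\newcommand{\tY}{\tilde{Y}}
\newcommand{\tF}{\tilde{F}}
\newcommand{\htau}{\hat{\tau}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\dFS}{\delta^{\mathrm{FS}}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}

\title{Marginal Coverage under Label Noise without Chaining}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conformal prediction sets can be calibrated on noisy labels by inverting the label transition matrix $T$ and adding a finite-sample correction. The main theorem of Bortolotti et al.\ (2025) supplies such a correction for every invertible $T$, through an analysis based on Rademacher complexity, covering numbers and chaining. This paper gives a short, elementary proof of a stronger result. The process to be bounded is the conditional mean of a weighted difference of two ordinary empirical processes. By Jensen's inequality, its expected supremum is therefore at most $\|T^{-1}\|_1$ times the mean of the one-sided Kolmogorov--Smirnov statistic. This bound never exceeds the original correction, removes its logarithmic dependence on the number of classes, and requires neither continuous scores nor numerical optimization.
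\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}

A split conformal classifier \citep{vovk2005} returns all labels whose non-conformity scores fall below a threshold learned from $n$ calibration points. If the calibration labels have been corrupted, the usual threshold targets the wrong score distribution. When the corruption follows a known $K \times K$ transition matrix, the inverse $W$ of that matrix provides an unbiased estimate of the right distribution function. Since the threshold depends on the data, the estimation error is then controlled uniformly over thresholds.

The obstacle is that this estimate is not an empirical distribution function: each observation contributes $K$ dependent scores, with weights of both signs. Treating the classes one by one leads to bounds that deteriorate with $K$. \citet{bortolotti2025} instead handle all classes together by chaining. Their main result (Theorem~4 of the revised version, whose numbering we follow) is a correction $\dFS(n) = \mathcal{O}(\|W\|_1\sqrt{\log K/n})$, where $\|W\|_1$ is the largest absolute column sum of $W$.

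\subsection{Main Contributions and Related Work}

We prove that theorem, with its stated constants, by reducing it to the noiseless case. For each observation, we draw one score using the positive weights and one using the negative weights. Each of the two resulting samples is i.i.d.\ on the real line, so the number of classes plays no further role. Averaging over the draws recovers the original estimate and can only decrease its expected uniform error.

This one step replaces the three-term decomposition, the Rademacher complexity bound, Massart's finite-class lemma, the covering construction and Dudley's entropy integral of the original proof. It also gives a bound that is never larger and is at most $\|W\|_1/\sqrt{n}$. We use no result of \citet{bortolotti2025} and no concentration inequality, not even that of Dvoretzky, Kiefer and Wolfowitz (DKW). The whole proof is in Appendices~\ref{app:lemma} and~\ref{app:main}. For completeness, we also derive the accompanying lower and upper bounds on coverage.

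The calibration method goes back to \citet{sesia2025} and rests on the unbiased loss correction of \citet{natarajan2013} and \citet{patrini2017}. \citet{clarkson2024} analyze a related method class by class. For uniform label noise, corrections free of $K$ appear in \citet{penso2025} and in Theorem~3 of \citet{bortolotti2025}. Both separate a positive term from a negative one, as we do, but they rely on the special form of $W$. We are not aware of an earlier proof of the general theorem other than the original one.

The ingredients of our argument are known. (i) Simulating the inverse of a stochastic matrix by signed random sampling is the quasi-probability method of quantum error mitigation \citep{temme2017}. In particular, \citet[Lemma~2]{bravyi2021} obtain a representation of total weight $\|W\|_1$ and use it to estimate a single mean. (ii) Viewing a monotone process as an average of indicators is a standard convexity device. The closest result of this kind is the DKW-type inequality for bounded monotone losses of \citet{nguyen2024}, who also consider combinations of such losses. Applying their tail bound to the positive and negative weights would give a rate free of $K$, though not the exact leading constant required by the theorem. (iii) The path count in Lemma~\ref{lem:ks} is due to \citet{gnedenko1951}. Our contribution is to observe that these ideas together give the general label-noise theorem directly.

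\section{Methods}

\subsection{Problem Statement and Notation}

Let $(X_i,Y_i,\tY_i)$, for $i \in [n+1] := \{1,\ldots,n+1\}$, be i.i.d.\ copies of $(X,Y,\tY)$. Here $X$ holds the features, $Y \in [K]$ is the true label, $\tY \in [K]$ is its noisy version, and $K \geq 2$. From $\cD := \{(X_i,\tY_i)\}_{i=1}^n$ and $X_{n+1}$, we wish to build a set that contains $Y_{n+1}$ with probability at least $1-\alpha$, for a given $\alpha \in (0,1)$. The following two assumptions are in force throughout.

\begin{assumption} \label{ass:indep}
The variables $\tY$ and $X$ are conditionally independent given $Y$.
\end{assumption}

\begin{assumption} \label{ass:inverse}
The transition probabilities $T_{kl} := \mathbb{P}[\tY = k \mid Y = l]$ form a known nonsingular matrix. We write $W := T^{-1}$.
\end{assumption}

The columns of $T$ sum to one, and hence so do those of $W$. For any matrix $A$, put $\|A\|_1 := \max_l \sum_k |A_{kl}|$.

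Fix a measurable score function $\hat{s}(x,k) \in [0,1]$, with prediction sets $\mathcal{C}(x,t) := \{k \in [K] : \hat{s}(x,k) \leq t\}$. Training data are conditioned on, and any randomization of the scores is counted as part of $X$. Let $F$ and $\tF$ be the cumulative distribution functions (CDFs) of $\hat{s}(X,Y)$ and $\hat{s}(X,\tY)$.

\subsection{Adaptive Prediction Sets}

The method of \citet{bortolotti2025} estimates $F$ by
\begin{align} \label{eq:F0}
  \hat{F}_0(t) := \frac{1}{n} \sum_{i=1}^n \sum_{k=1}^K W_{k\tY_i} \, \I{\hat{s}(X_i,k) \leq t}, \qquad t \in [0,1].
\end{align}
Note that $\hat{F}_0(1) = 1$. Moreover, $\mathbb{E}[\hat{F}_0(t)] = F(t)$, because
\[
  \mathbb{E}\big[W_{k\tY} \mid X,Y\big] = \sum_{l=1}^K W_{kl} T_{lY} = \I{Y = k}.
\]
Let $S_{(1)} \leq \ldots \leq S_{(n)}$ be the sorted values of $\hat{s}(X_i,\tY_i)$, and put $S_{(n+1)} := 1$. Given a constant $\delta(n) \geq 0$, the method outputs $\hat{C}(X_{n+1}) := \mathcal{C}(X_{n+1},\htau)$, where
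\begin{align} \label{eq:tau}
  \htau := S_{(\hat{i})}, \qquad
  \hat{i} := \min \Big( \big\{ i \in [n] : \hat{F}_0(S_{(i)}) \geq 1-\alpha+\delta(n) \big\} \cup \{n+1\} \Big).
\end{align}

\subsection{Lower Bound on Coverage}

The size of the correction is governed by
\begin{align} \label{eq:psi}
  \hat{\psi}(t) := \hat{F}_0(t) - \mathbb{E}[\hat{F}_0(t)] = \hat{F}_0(t) - F(t),
  \qquad
  \delta^*(n) := \mathbb{E}\Big[\sup_{t \in [0,1]} \hat{\psi}(t)\Big].
\end{align}
These are the same $\hat{\psi}$ and $\delta^*(n)$ as in \citet{bortolotti2025}, who write the sum in~\eqref{eq:F0} grouped by the value of $\tY_i$. For errors in the other direction, define $\delta_*(n) := \mathbb{E}[\sup_{t \in [0,1]} \{-\hat{\psi}(t)\}]$.

\begin{proposition} \label{prop:lower}
If $\delta^*(n) \leq \delta(n) \leq \alpha$, then $\mathbb{P}[Y_{n+1} \in \hat{C}(X_{n+1})] \geq 1-\alpha$.
\end{proposition}

This is Theorem~2 of \citet{bortolotti2025} with the condition $\delta(n) \leq \alpha$ added. Appendix~\ref{app:lower} shows by example that the statement is false without it. If $\delta(n) > \alpha$, the target level in~\eqref{eq:tau} exceeds one, and validity is restored by returning all of $[K]$. This point has no bearing on the main theorem, which concerns $\delta^*(n)$ and does not involve $\alpha$.

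\section{The Finite-Sample Correction Factor}

Since $\delta^*(n)$ depends on the unknown data distribution, a computable upper bound is needed. The natural unit is the mean of the one-sided Kolmogorov--Smirnov statistic,
\begin{align} \label{eq:c}
  c(n) := \EV{\max_{i \in [n]} \left\{ \frac{i}{n} - U_{(i)} \right\}},
\end{align}
where $U_{(1)} \leq \ldots \leq U_{(n)}$ are the order statistics of independent uniform variables $U_1,\ldots,U_n$ on $[0,1]$. Lemma~\ref{lem:ks} shows that $c(n)$ bounds the expected one-sided uniform error of any empirical CDF, and that $c(n) \leq 1/\sqrt{n}$.

\subsection{The Randomized Response Model} \label{sec:rr}

The idea is easiest to see when $T = (1-\epsilon) I + (\epsilon/K) J$, where $\epsilon \in [0,1)$ and $J$ is the matrix of ones. Then $W = [I - (\epsilon/K) J]/(1-\epsilon)$. If $Y'_1,\ldots,Y'_n$ are independent uniform labels, independent of $\cD$, we can write
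\[
  \hat{F}_0(t) = \EV{ \frac{1}{1-\epsilon} \cdot \frac{1}{n} \sum_{i=1}^n \mathbb{I}[\hat{s}(X_i,\tY_i) \leq t]
  - \frac{\epsilon}{1-\epsilon} \cdot \frac{1}{n} \sum_{i=1}^n \mathbb{I}[\hat{s}(X_i,Y'_i) \leq t] \;\middle|\; \cD }.
\]
Two ordinary empirical CDFs appear inside the expectation. Each contributes at most $c(n)$ times its absolute weight to $\delta^*(n)$, for a total of $c(n)(1+\epsilon)/(1-\epsilon)$. Uniformity of the auxiliary labels is irrelevant to this reasoning. Letting their distribution depend on $\tY_i$ extends it to every $W$.

\subsection{General Contamination Models}

We first recall the correction of \citet{bortolotti2025}. For $\beta = (\beta_0,\ldots,\beta_K) \in \mathbb{R}^{K+1}$, set $\bar{W}_{kl} := \beta_0 \I{k=l} + \beta_k/K$ and $\Omega := W - \bar{W}$. Then
\begin{align}
  \dFS(n) &:= \inf_{\beta \in \mathbb{R}^{K+1}} \left\{ c(n) \left( |\beta_0| + \frac{1}{K} \sum_{k=1}^K |\beta_k| \right) + \frac{B(K,n,\beta)}{\sqrt{n}} \right\}, \label{eq:FS} \\
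  B(K,n,\beta) &:= 2 \|\Omega\|_1 \min \left\{ \sqrt{2\log(2Kn+2)},\; 24\sqrt{\log(K+2)} + \frac{24}{\sqrt{\log(K+2)}} \right\}. \label{eq:B}
\end{align}
Their Theorem~4 asserts that $\delta^*(n) \leq \dFS(n)$, provided each $\hat{s}(X,k)$ has a continuous distribution. The following result contains it.

\begin{theorem} \label{thm:main}
Under Assumptions~\ref{ass:indep} and~\ref{ass:inverse}, for every $n \geq 1$ and every distribution of the scores,
\[
  \max\{\delta^*(n), \delta_*(n)\} \;\leq\; \|W\|_1 \, c(n) \;\leq\; \dFS(n).
\]
\end{theorem}

Thus $\delta(n) = \|W\|_1 c(n)$ may be used in place of $\dFS(n)$. It requires no optimization over $\beta$, and by~\eqref{eq:tau} it never produces a larger prediction set. Without label noise, and with continuous scores, both inequalities in the theorem are equalities.

In the model of Section~\ref{sec:rr}, $\|W\|_1 = (1+\epsilon-2\epsilon/K)/(1-\epsilon)$, so Theorem~3 of \citet{bortolotti2025} also follows. More generally, suppose $T_{ll} \geq p > 1/2$ for all $l$. Then $\|I-T\|_1 \leq 2(1-p) < 1$, and the series $W = \sum_{j \geq 0} (I-T)^j$ gives
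\begin{align} \label{eq:dominant}
  \|W\|_1 \, c(n) \leq \frac{1}{(2p-1)\sqrt{n}},
\end{align}
whatever the number of classes, their frequencies, or the pattern of label errors.

\section{Upper Bound on Coverage}

The bound on $\delta_*(n)$ in Theorem~\ref{thm:main} also limits how conservative the prediction sets can be.

\begin{proposition} \label{prop:upper}
Suppose $\tF$ is continuous on $\mathbb{R}$ and, for some $L > 0$,
\begin{align} \label{eq:domination}
  F(v) - F(u) \leq L \, [\tF(v) - \tF(u)] \qquad \text{for all real } u \leq v.
\end{align}
Then, for every $n \geq 1$ and $\delta(n) \geq 0$, the set defined by~\eqref{eq:tau} satisfies
\[
  \P{Y_{n+1} \in \hat{C}(X_{n+1})} \leq 1 - \alpha + \delta(n) + \delta_*(n) + L \, \frac{1+\log(n+1)}{n+1}.
\]
\end{proposition}

If $F$ has a density bounded above by $f_{\max}$ and $\tF$ has a density bounded below by $\tilde{f}_{\min} > 0$ on $(0,1)$, then~\eqref{eq:domination} holds with $L = f_{\max}/\tilde{f}_{\min}$. Since $\delta_*(n) \leq \mathbb{E}[\sup_t |\hat{\psi}(t)|]$, Proposition~\ref{prop:upper} therefore implies Theorem~6 of \citet{bortolotti2025}, without its assumption on the sample size.

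Density bounds are in fact unnecessary when $T_{ll} \geq p > 0$ for all $l$. In that case~\eqref{eq:domination} holds with $L = 1/p$, because Assumption~\ref{ass:indep} gives
\[
  \tF(v) - \tF(u) \geq \mathbb{P}\big[u < \hat{s}(X,Y) \leq v,\ \tY = Y\big] \geq p \, [F(v) - F(u)].
\]
For $p > 1/2$, continuous $\tF$, and $\delta(n) = \|W\|_1 c(n) \leq \alpha$, the preceding results and~\eqref{eq:dominant} combine into
\[
  0 \leq \P{Y_{n+1} \in \hat{C}(X_{n+1})} - (1-\alpha) \leq \frac{2}{(2p-1)\sqrt{n}} + \frac{1+\log(n+1)}{p\,(n+1)}.
\]

\section{Discussion}

Label noise multiplies the classical bound $c(n)$ by at most $\|W\|_1$, and the number of classes enters only through this norm. The auxiliary draws are used in the proof alone, so the calibration procedure needs no extra randomization. We have not revisited the asymptotic approximation of \citet{bortolotti2025} or their estimators of $T$, which are separate from the finite-sample theorem. Like theirs, our correction assumes that $T$ is known, and it tends to $c(n)$ as the noise disappears, whereas a correction of order $1/n$ suffices for clean labels.

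\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A\arabic{equation}}
\renewcommand{\thelemma}{A\arabic{lemma}}

\section{Mathematical Proofs}

All processes below are right-continuous, so their suprema can be taken over countable sets and are measurable.

\subsection{Auxiliary Lemma} \label{app:lemma}

Both parts of the following lemma are classical. We prove them to keep the paper self-contained.

\begin{lemma} \label{lem:ks}
(i) Let $\hat{G}$ be the empirical CDF of $n$ i.i.d.\ real random variables with an arbitrary CDF $G$. Then $\mathbb{E}[\sup (\hat{G}-G)] \leq c(n)$ and $\mathbb{E}[\sup (G-\hat{G})] \leq c(n)$.
(ii) For all $n \geq 1$, $c(n) \leq 1/\sqrt{n}$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:ks}]
(i) Let $\hat{H}$ be the empirical CDF of $U_1,\ldots,U_n$. Over $u \in [0,1]$, the suprema of $\hat{H}(u)-u$ and $u-\hat{H}(u)$ are $\max_i \{i/n - U_{(i)}\}$ and $\max_i \{U_{(i)} - (i-1)/n\}$. Replacing each $U_i$ by $1-U_i$ swaps them, so both have mean $c(n)$. Now realize the sample as $G^{-1}(U_1),\ldots,G^{-1}(U_n)$, with $G^{-1}$ the quantile function. Then $\hat{G}(t) - G(t) = \hat{H}(G(t)) - G(t)$, and the claim follows.

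(ii) Let $\hat{H}'$ be an independent copy of $\hat{H}$. Since $\mathbb{E}[\hat{H}'(u)] = u$, Jensen's inequality gives $c(n) \leq \mathbb{E}[\sup(\hat{H}-\hat{H}')]$. As $u$ increases, $n(\hat{H}-\hat{H}')$ traces a uniformly random path with $n$ steps up and $n$ steps down. For $j \geq 1$, reflection after the first visit to height $j$ matches the paths that reach $j$ with the $\binom{2n}{n+j}$ paths of length $2n$ that end at $2j$. Hence
\[
  n \, c(n) \leq \sum_{j=1}^n \frac{\binom{2n}{n+j}}{\binom{2n}{n}} \leq \frac{4^n}{2\binom{2n}{n}} \leq \sqrt{n}.
\]
The last inequality holds by induction: it is an equality at $n=1$, and passing from $n$ to $n+1$ multiplies its left side by $(2n+2)/(2n+1) \leq \sqrt{(n+1)/n}$.
\end{proof}

\subsection{Finite-Sample Correction Factor} \label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $W_{kl}^{\pm} := \max\{\pm W_{kl}, 0\}$ and $a_{\pm} := (\|W\|_1 \pm 1)/2$. Every column of $W$ sums to one, so
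\[
  \sum_{k=1}^K W^{\pm}_{kl} = \frac{1}{2} \left( \sum_{k=1}^K |W_{kl}| \pm 1 \right) \leq a_{\pm}, \qquad l \in [K].
\]
Given $\cD$, independently for each $i \in [n]$ and each sign, select label $k$ with probability $W^{\pm}_{k\tY_i}/a_{\pm}$ and set $Z_i^{\pm} := \hat{s}(X_i,k)$. With the remaining probability, set $Z_i^{\pm} := 2$. (If $a_- = 0$, always set $Z_i^- := 2$.)

The same rule is applied separately to each of the i.i.d.\ pairs $(X_i,\tY_i)$. Thus, for each sign, $Z_1^{\pm},\ldots,Z_n^{\pm}$ are unconditionally i.i.d. Let $G_{\pm}$ be their CDF and $\hat{G}_{\pm}$ their empirical CDF. By construction, $\hat{F}_0(t) = \mathbb{E}[a_+ \hat{G}_+(t) - a_- \hat{G}_-(t) \mid \cD]$ for $t \in [0,1]$. Subtracting the means gives
\begin{align} \label{eq:representation}
  \hat{\psi}(t) = \EV{ a_+ \big(\hat{G}_+(t) - G_+(t)\big) + a_- \big(G_-(t) - \hat{G}_-(t)\big) \;\middle|\; \cD }.
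\end{align}
A supremum of conditional means is at most the conditional mean of the supremum. By Lemma~\ref{lem:ks}(i), therefore,
\[
  \delta^*(n) \leq a_+ \, \mathbb{E}\big[\sup(\hat{G}_+ - G_+)\big] + a_- \, \mathbb{E}\big[\sup(G_- - \hat{G}_-)\big] \leq (a_+ + a_-) \, c(n) = \|W\|_1 \, c(n).
\]
Changing the sign in~\eqref{eq:representation} gives the same bound for $\delta_*(n)$.

For the second inequality, fix any $\beta$. Both entries of the minimum in~\eqref{eq:B} exceed one, so $B(K,n,\beta) \geq \|\Omega\|_1$. The triangle inequality and Lemma~\ref{lem:ks}(ii) then give
\[
  \|W\|_1 \, c(n) \leq \|\bar{W}\|_1 \, c(n) + \|\Omega\|_1 \, c(n)
  \leq c(n) \left( |\beta_0| + \frac{1}{K} \sum_{k=1}^K |\beta_k| \right) + \frac{B(K,n,\beta)}{\sqrt{n}}.
\]
Taking the infimum over $\beta$ completes the proof.
\end{proof}

\subsection{Lower Bound on Coverage} \label{app:lower}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
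Since $\hat{F}_0(1) = 1$ and $\delta(n) \leq \alpha$, the inequality $\hat{F}_0(\htau) \geq 1-\alpha+\delta(n)$ holds even when $\hat{i} = n+1$. The test point is independent of $\cD$, so the coverage equals
\[
  \mathbb{E}[F(\htau)] = \mathbb{E}[\hat{F}_0(\htau) - \hat{\psi}(\htau)] \geq 1 - \alpha + \delta(n) - \delta^*(n) \geq 1-\alpha. \qedhere
\]
\end{proof}

To see that the condition $\delta(n) \leq \alpha$ cannot simply be dropped, take the model of Section~\ref{sec:rr} with $K=2$ and $\epsilon = 1/2$, so that $W_{11} = W_{22} = 3/2$. Let $X$ be uniform on $[0,1]^2$ and independent of $(Y,\tY)$, and let $\hat{s}(x,k) = x_k$. Then $F(t) = t$. Fix $n \geq 36$ and $\delta(n) = \dFS(n) \geq \delta^*(n)$. The choice $\beta = (2,-1,-1)$ gives $\Omega = 0$, so $\delta(n) \leq 3c(n) \leq 1/2$.

With probability $4^{-n}$, every calibration point has a score below $1/2$ at its observed label and above $1/2$ at the other label. On this event $\hat{F}_0(S_{(n)}) = 3/2 \geq 1-\alpha+\delta(n)$, and so $\htau \leq 1/2$. The miscoverage probability is thus at least $4^{-n}/2$ for every $\alpha$, and it exceeds $\alpha$ whenever $\alpha < 4^{-n}/2$.

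\subsection{Upper Bound on Coverage}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Put $S_{(0)} := 0$. Continuity of $\tF$ and~\eqref{eq:domination} give $\tF(0) = F(0) = 0$. We claim that
\begin{align} \label{eq:previous}
  F(S_{(\hat{i}-1)}) \leq 1-\alpha+\delta(n) + \sup_{t \in [0,1]} \{-\hat{\psi}(t)\}.
\end{align}
If $\hat{i} \geq 2$, this holds because $\hat{F}_0(S_{(\hat{i}-1)}) < 1-\alpha+\delta(n)$, by minimality of $\hat{i}$. If $\hat{i} = 1$, the left side is zero, while the right side is positive since $\hat{\psi}(1) = 0$.

Next, \eqref{eq:domination} gives $F(\htau) - F(S_{(\hat{i}-1)}) \leq LM$, where $M := \max_{i \in [n+1]} \{\tF(S_{(i)}) - \tF(S_{(i-1)})\}$. As $\tF$ is continuous, $M$ is the largest of the $n+1$ spacings of $n$ independent uniform points. Each spacing exceeds $u \in [0,1]$ with probability $(1-u)^n$. With $r := \log(n+1)/(n+1)$, a union bound yields
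\[
  \mathbb{E}[M] \leq r + (n+1) \int_r^1 (1-u)^n \, du = r + (1-r)^{n+1} \leq \frac{1+\log(n+1)}{n+1}.
\]
Adding $LM$ to both sides of~\eqref{eq:previous} and taking expectations bounds the coverage $\mathbb{E}[F(\htau)]$ as claimed.
\end{proof}

\end{document}
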